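\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Adv}{\mathsf{Adv}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title{Refuting the Quasi-Polynomial Low-Degree Conjecture\\ without Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hopkins' low-degree conjecture predicts that a permutation-invariant distribution on $\{0,1\}^{\binom nk}$ that fools degree-$D$ polynomials cannot, once noise is added, be told apart from uniform in time $n^{D/\polylog(n)}$. Buhai, Hsieh, Jain and Kothari refuted it with a distribution that fools degree $n^{1-O(\eps)}$ and is detected in time $n^{O(\log^{1/(k-1)}n)}$ at noise rate $\eps$. Their proof rests on Guruswami--Sudan list decoding.

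We give a short, self-contained proof of their theorem with the same degree, running time and exponentially small error. Our distinguisher decodes nothing and only computes ranks of matrices. Its analysis uses root counting for univariate polynomials and Markov's inequality, and it is the same for every $k\ge2$.
\end{abstract}

\section{Introduction}

In a detection problem, we see one sample and must decide whether it came from a structureless \emph{null} distribution or from a \emph{planted} one. Lower bounds against all efficient algorithms are out of reach for such problems. Hardness is therefore often predicted by asking whether a polynomial of low degree can separate the two distributions (see the survey \cite{KWB19}).

\begin{definition}[Low-degree advantage]
For distributions $\cP$ and $\cQ$ on a Boolean cube, let
\[
\Adv_{\le D}(\cP,\cQ)=\sup_f\frac{\E_{\cP}f-\E_{\cQ}f}{\sqrt{\Var_{\cQ}f}},
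\]
where $f$ ranges over real polynomials of degree at most $D$ with $\Var_{\cQ}f>0$.
\end{definition}

\paragraph{The low-degree conjecture}
Hopkins \cite{Hop18} proposed that this prediction is reliable for problems that are both symmetric and noisy. We view $M\in\{0,1\}^{\binom nk}$ as a symmetric tensor with one entry for each $k$-subset of the \emph{vertex} set $[n]$. The group $S_n$ acts by relabeling vertices. The noise operator $T_\eps$ resamples each entry uniformly with probability $\eps$, independently of the others.

\begin{conjecture}[\cite{Hop18}, in the form considered in \cite{BHJK25}]\label{conj}
Fix $k$ and $\eps>0$. Suppose that $\cQ_n$ is uniform on $\{0,1\}^{\binom nk}$, that $\cP_n$ is $S_n$-invariant, and that $\Adv_{\le D}(\cP_n,\cQ_n)=O(1)$. Then, for some polylogarithmic factor, time $n^{D/\polylog(n)}$ does not suffice to distinguish $T_\eps\cP_n$ from $\cQ_n$ with error $o(1)$.
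\end{conjecture}

\paragraph{Known counter-examples}
Holmgren and Wein \cite{HW21} used codes of large dual distance to show that the symmetry hypothesis cannot be dropped. Buhai, Hsieh, Jain and Kothari \cite{BHJK25} then refuted the conjecture itself, at degree $n^{1-O(\eps)}$. They hide points of the graph of a random polynomial in the tensor, and they recover the polynomial with the list decoder of Guruswami and Sudan \cite{GS99}.

Mao \cite{Mao26} later gave a counter-example whose distinguisher is a rank test that runs in polynomial time. It fools only polylogarithmic degree, so it does not imply the theorem of \cite{BHJK25}. Its proof draws on two theorems about Reed--Muller codes, one on the bias of random codewords \cite{BEHL12} and one on random puncturings \cite{BHSS22}.

\subsection{Our Results}

We prove the main theorem of \cite{BHJK25} from first principles.

\begin{theorem}[Conjecture~\ref{conj} is false; see Theorem~\ref{thm:main}]\label{thm:intro}
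Fix $\eps\in(0,1)$ and $k\ge2$. Some $S_n$-invariant distribution $\cP_n$ on $\{0,1\}^{\binom nk}$ has zero advantage over the uniform distribution $\cQ_n$ up to degree $n^{1-O(\eps)}$, and yet $T_\eps\cP_n$ can be distinguished from $\cQ_n$ with error $o(1)$ in time $n^{O(\log^{1/(k-1)}n)}$.
\end{theorem}

\paragraph{Counting dependencies instead of decoding}
Once a few \emph{anchor} vertices are guessed, each remaining vertex spells out a point in the plane over a field of size $\Theta(n)$. In the null case these points are uniform. In the planted case, $\Omega(n^{1-2\eps})$ of them survive the noise and lie on a curve $y=p(x)$ with $\deg p<D$.

Replace each point $(x,y)$ by a vector of at least $n$ monomials $x^ay^b$. Taking $s\approx\sqrt{nD}$, we can choose the monomials to have degree less than $2s$, both in the plane and after substituting $y=p(x)$. The two degree bounds settle the two cases.
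\begin{itemize}
\item A uniform point falls in the span of the earlier ones only if it is a zero of a certain polynomial of degree less than $2s$. This has probability at most $s/n$, so we expect at most $s$ linear dependencies in all.
\item The points on the curve span at most $2s$ dimensions. If $s\ll n^{1-2\eps}$, they create far more than $s$ dependencies.
\end{itemize}
So it suffices to count dependencies, which Gaussian elimination does.

\paragraph{Where the ideas come from}
The planted distribution is that of \cite{BHJK25}, up to minor changes. The closest distinguisher is Mao's \cite{Mao26}. He also lifts to monomials and computes a rank, and his argument that the uncorrupted vectors span a small space is the one in our planted case. Our matrix is that of the interpolation step in Sudan's decoder \cite{Sud97} (see also \cite{ALRS98}). Coppersmith and Sudan \cite{CS03} used dependencies among lifted points to separate points on a curve from random ones, and the root-counting step in our null case is in the spirit of their analysis. Zhang and Zhu \cite{ZZ26} use a related linear-algebraic test for noisy $k$-LIN.

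What we add is the observation that these ideas give the full theorem of \cite{BHJK25} with no coding-theoretic input. The main point is that we never need the null matrix to have full rank. An exponential moment bound on its \emph{corank} takes a few lines, and it is strong enough for a union bound over all guesses of the anchors.

\subsection{Discussion}

\paragraph{What has been removed?}
The main saving over \cite{BHJK25} is the list decoder, and with it the factoring of bivariate polynomials on which the decoder relies. We also avoid the union bound over polynomials and submatrices, McDiarmid's inequality, and the separate construction for $k>2$. Unlike \cite{Mao26}, we need no theorem about Reed--Muller codes. Our algorithm does not output the hidden polynomial, but the theorem does not ask for it.

\paragraph{Polynomial time at polynomial degree?}
Guessing the anchors is our only super-polynomial step. Mao avoids this step at the price of a much smaller degree. We do not know whether an $S_n$-invariant example can have both degree $n^{\Omega(1)}$ and a polynomial-time distinguisher.

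\section{Low-Degree Conjecture vs Gaussian Elimination}

The following is the quantitative form of Theorem~\ref{thm:intro}. Throughout, $n$ is sufficiently large, and implied constants may depend on $k$ and $\eps$.

\begin{theorem}\label{thm:main}
Fix an integer $k\ge2$ and $0<\eps<1/6$, and let $\cQ_n$ be uniform on $\{0,1\}^{\binom nk}$. There is an $S_n$-invariant distribution $\cP_n$ on the same space with the following properties.
\begin{itemize}
\item \textbf{Zero low-degree advantage:} $\Adv_{\le D}(\cP_n,\cQ_n)=0$ for $D=\lceil n^{1-6\eps}\rceil$.
\item \textbf{Detection after noise:} a deterministic algorithm $\cA$ with running time $n^{O(\log^{1/(k-1)}n)}$ satisfies
\[
\Pr_{M\sim\cQ_n}[\cA(M)=1]\le e^{-\Omega(n^{1-3\eps})}
\qquad\text{and}\qquad
\Pr_{M\sim T_\eps\cP_n}[\cA(M)=0]\le e^{-\Omega(n^{1-3\eps})}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Range of $\eps$]
The formal statement in \cite{BHJK25} has degree $n^{1-6\eps}$ and error $\exp(-n^{1-O(\eps)})$, for sufficiently small $\eps$. Theorem~\ref{thm:main} covers every $\eps$ for which this degree exceeds $1$. For $1/6\le\eps<1$, Theorem~\ref{thm:intro} is trivial: the degree condition is empty because $n^{1-7\eps}<1$, so one can plant the all-zero tensor and count ones.
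\end{remark}

\subsection{Preliminaries on Polynomials and Exponential Moments}

We use three textbook facts and include their proofs. Let $\F$ be a field with $q$ elements. The second fact is a case of the Schwartz--Zippel lemma.

\begin{fact}[Interpolation]\label{fact:interp}
If $p\in\F[X]$ is uniform among the polynomials of degree less than $D$, then its values at any $d\le D$ distinct points are independent and uniform.
\end{fact}
\begin{proof}
The evaluation map to $\F^d$ is linear, and it is onto by Lagrange interpolation.
\end{proof}

\begin{fact}[Zeros in the plane]\label{fact:zeros}
A nonzero $R\in\F[X,Y]$ with $\deg_XR<s$ and $\deg_YR<s$ vanishes at a uniform point $(x,y)\in\F^2$ with probability at most $2s/q$.
\end{fact}
\begin{proof}
Write $R=\sum_bR_b(X)Y^b$ and fix $b$ with $R_b\neq0$. Then $R_b(x)=0$ with probability at most $s/q$. For any other $x$, the polynomial $R(x,Y)$ is nonzero, so it has fewer than $s$ roots.
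\end{proof}

\begin{fact}[Exponential moments]\label{fact:moment}
Consider a random process with $N$ steps, each of which succeeds or fails, and let $S$ count the successes. If each step succeeds with probability at most $\theta$ given any outcome of the earlier steps, then $\E2^{S}\le e^{\theta N}$. If this probability is always at least $\theta$, then $\E2^{-S}\le e^{-\theta N/2}$.
\end{fact}
\begin{proof}
In the first case, each step multiplies $2^S$ by a factor of conditional mean at most $1+\theta\le e^\theta$. In the second, it multiplies $2^{-S}$ by a factor of conditional mean at most $1-\theta/2\le e^{-\theta/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $q=2^\ell$ satisfy $2n\le q<4n$, and identify $\F=\F_q$ with $\{0,1\}^\ell$. Set
\[
D=\lceil n^{1-6\eps}\rceil,\qquad B=\lceil n^{3\eps}\rceil,\qquad s=BD,\qquad r=\big\lceil(k-1)(2\ell)^{1/(k-1)}\big\rceil.
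\]
Then $s=\Theta(n^{1-3\eps})$, $n\le sB\le8n$, and $r=O(\log^{1/(k-1)}n)$. Since $\binom r{k-1}\ge(\frac r{k-1})^{k-1}\ge2\ell$, we can fix distinct $(k-1)$-subsets $J_1,\dots,J_{2\ell}$ of $[r]$.

\begin{definition}[Anchors and labels]
An \emph{anchor tuple} is a sequence $u=(u_1,\dots,u_r)$ of distinct vertices. The \emph{$u$-label} in $M$ of a vertex $v$ outside $u$ is
\[
\Big(M\big[\{u_i:i\in J_j\}\cup\{v\}\big]\Big)_{j=1}^{2\ell}\in\{0,1\}^{2\ell}=\F^2.
\]
\end{definition}

For a fixed $u$, the labels of the $n-r$ other vertices occupy disjoint sets of $2\ell$ distinct entries each.

\begin{definition}[Planted distribution $\cP_n$]\label{def:planted}
Generate $M$ in four steps.
\begin{enumerate}[(1)]
\item Draw a uniform polynomial $p\in\F[X]$ of degree less than $D$.
\item For $v=r+1,\dots,n$, draw a uniform $x_v\in\F$, and call $v$ \emph{fresh} if $x_v\notin\{x_{r+1},\dots,x_{v-1}\}$. Put $y_v=p(x_v)$ if $v$ is fresh, and otherwise draw a uniform $y_v\in\F$.
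\item Write $(x_v,y_v)$ as the $(1,\dots,r)$-label of each $v>r$. Fill the remaining entries with independent uniform bits.
\item Relabel the vertices by a uniform permutation.
\end{enumerate}
\end{definition}

The last step makes $\cP_n$ invariant under $S_n$. We start with the low-degree bound.

\begin{lemma}\label{lem:uniform}
Under $\cP_n$, any $D$ entries are independent uniform bits. Hence $\Adv_{\le D}(\cP_n,\cQ_n)=0$.
\end{lemma}
\begin{proof}
Condition on all the $x_v$. Fresh vertices have distinct $x_v$, so Fact~\ref{fact:interp} shows that any $D$ of the $y_v$ are independent and uniform. As the $x_v$ are themselves independent and uniform, so are any $D$ of the points $(x_v,y_v)$.

Now condition on the permutation instead. Any $D$ entries meet at most $D$ of the planted labels, and the entries outside these labels are independent uniform bits. This proves the first claim. The second follows because a monomial of degree at most $D$ reads at most $D$ entries.
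\end{proof}

We turn to the distinguisher. Define the \emph{lift} of a point $(x,y)\in\F^2$ to be
\[
\phi(x,y)=\big(x^ay^b\big)_{0\le a<s,\ 0\le b<B}\in\F^{sB}.
\]
The \emph{corank} of a list of vectors is its length minus its rank. Equivalently, it is the number of vectors in the list that lie in the span of their predecessors.

\begin{lemma}\label{lem:test}
There is an algorithm $\cA$ with running time $n^{r+O(1)}$ that errs with probability $e^{-\Omega(n^{1-3\eps})}$ on each of $\cQ_n$ and $T_\eps\cP_n$.
\end{lemma}
\begin{proof}
On input $M$, the algorithm does the following.
\begin{enumerate}
\item For every anchor tuple $u$, compute the corank $C_u$ of the lifts of the $n-r$ $u$-labels.
\item Output $1$ if $C_u\ge2s$ for some $u$, and output $0$ otherwise.
\end{enumerate}
The field can be built by brute force in polynomial time. There are at most $n^r$ tuples, and each needs one Gaussian elimination on a matrix with $O(n)$ rows and columns.

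\paragraph{Null case}
Fix $u$. Its labels are independent uniform points of $\F^2$, which we reveal one at a time. At each step the earlier lifts number fewer than $n\le sB$, so some nonzero vector $(c_{ab})\in\F^{sB}$ is orthogonal to all of them. If the next lift $\phi(x,y)$ lies in their span, then
\[
\sum_{a<s,\ b<B}c_{ab}\,x^ay^b=0.
\]
The coefficients depend only on the earlier labels, and $B\le s$. By Fact~\ref{fact:zeros}, this event has conditional probability at most $2s/q\le s/n$. Fact~\ref{fact:moment} now gives $\E2^{C_u}\le e^s$. By Markov's inequality and a union bound over $u$,
\[
\Pr[\cA(M)=1]\le n^r(e/4)^s=e^{-\Omega(n^{1-3\eps})},
\]
where we used $r\log n=O(\log^2n)=o(s)$.

\paragraph{Planted case}
The output of $\cA$ is unchanged by relabeling, and $T_\eps$ commutes with relabeling. So we may omit step (4) of Definition~\ref{def:planted} and consider only $u=(1,\dots,r)$. We also fix $p$. The noise flips each entry independently with probability $\eps/2$. Call $v>r$ \emph{good} if it is fresh and no bit of its label is flipped, and let $G$ count the good vertices.

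A good vertex has label $(x,p(x))$ for some $x$. Each $X^ap(X)^b$ with $a<s$ and $b<B$ has degree less than $s+BD=2s$. Hence there are vectors $w_0,\dots,w_{2s-1}\in\F^{sB}$, depending only on $p$, such that
\[
\phi(x,p(x))=\sum_{j<2s}x^jw_j\qquad\text{for all }x\in\F.
\]
The lifts of the good labels therefore have rank at most $2s$, and $C_u\ge G-2s$. So $\cA$ outputs $1$ whenever $G\ge4s$.

To bound $G$, reveal the vertices in order, each with its point and its flips. Whatever came before, $v$ is fresh with probability at least $1-n/q\ge1/2$. Independently of this, its label has no flip with probability
\[
(1-\eps/2)^{2\ell}\ \ge\ q^{-2\eps}\ \ge\ n^{-2\eps}/2.
\]
Here the first inequality uses $2^{-\eps}\le1-\eps/2$, which holds on $[0,1]$ by convexity, and the second uses $q<4n$ and $\eps<1/6$. Apply Fact~\ref{fact:moment} with $\theta=n^{-2\eps}/4$ and $N=n-r\ge n/2$. Markov's inequality gives
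\[
\Pr[\cA(M)=0]\le\Pr[G<4s]\le2^{4s}\,\E2^{-G}\le16^s\,e^{-n^{1-2\eps}/16}=e^{-\Omega(n^{1-2\eps})},
\]
since $s=O(n^{1-3\eps})=o(n^{1-2\eps})$.
\end{proof}

As $r=O(\log^{1/(k-1)}n)$, Lemmas~\ref{lem:uniform} and~\ref{lem:test} together prove Theorem~\ref{thm:main}.\qed

\end{document}
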